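# Nearly Linear-Time Algorithm for Well-Conditioned LMI Feasibility Problems with Sparse Cholesky Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider linear matrix inequalities (LMIs) of order $n$ and input size $N$, whose aggregate sparsity pattern has a Cholesky factor with at most $\omega$ nonzeros per column. Zhang and Lavaei showed that each inner iteration of a Newton-PCG method then takes linear time, but their iteration bound can be exponential in $n$ on well-conditioned problems. This paper describes a randomized algorithm whose total cost is nearly linear on such problems. If the LMI is strictly feasible, it finds a feasible point in $\tilde O(\omega^4N\chi\kappa_S)$ expected exact arithmetic operations. Here $\kappa_S$ is the least condition number of a feasible matrix, and $\chi$ is the condition number of the data after an explicit row scaling. If the pattern of the Gram matrix of the data also has a Cholesky factor with short columns, then $\chi$ disappears, and exact strict Farkas certificates are found at a corresponding cost. For bounded $\omega$, and data with boundedly many nonzeros per matrix and per row, the running time is a factor $\sqrt n$ below that of accelerated smoothing, up to logarithms.**

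## I. Introduction

Given sparse real symmetric $n\times n$ matrices $A_1,\dots,A_m$, we wish to

$$\text{find } y \text{ such that } A(y)\equiv\sum_{k=1}^m y_kA_k\prec0,$$

or else find a *strict Farkas certificate*: a matrix $X\succ0$ with $A^T(X)\equiv(A_k\bullet X)_k=0$. The difficulty of the two tasks is measured by

$$\kappa_S=\min\{\operatorname{cond}A(y):A(y)\prec0\},\qquad \kappa_X=\min\{\operatorname{cond}X:X\succ0,\ A^T(X)=0\}.$$

Zhang and Lavaei [1] studied this problem when the common sparsity pattern has a sparse Cholesky factor. Their method runs preconditioned conjugate gradients (PCG) inside Newton's method, and each PCG iteration takes linear time by the algorithms of [2]. The total time is linear provided that only $O(1)$ Newton steps are needed.

Their analysis does not derive this proviso from good conditioning. For feasible problems, it bounds the Newton decrement but gives no iteration count. For infeasible problems, it gives $O(1/\epsilon)$ PCG iterations, where

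$$\epsilon=\max\{\det X: X\succ0,\ A^T(X)=0,\ \operatorname{tr}X=n\}.\tag{1}$$

If $A_k$ is $\operatorname{diag}(2,-1)$ on rows $2k-1,2k$, for $k\le n/2$, then $\kappa_X=2$ but $1/\epsilon=(9/8)^{n/2}$.

### A. Contributions

Let $N$ be the input size and $\omega$ the largest column count of the Cholesky factor, under a given ordering. Running times are expected numbers of exact real arithmetic operations, and $\tilde O$ hides polylogarithmic factors in the sizes and condition numbers. We prove three results for linearly independent data.

**Feasible points from aggregate sparsity alone.** A strictly feasible LMI is solved exactly in $\tilde O(\omega^4N\chi\kappa_S)$ time and $\tilde O(N+\omega^2n)$ memory (Theorem 5). The number $\chi$ is the condition number of the data after each row is scaled by the square root of its nonzero count. The matrices $A_k$ may overlap arbitrarily, and each may touch every row.

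**Both alternatives, given a sparse preconditioner.** The optional preconditioner in [1] is the Gram matrix $[A_k\bullet A_l]$. Suppose that its structural pattern has a Cholesky factor with at most $\theta$ nonzeros per column, and that $\kappa=\min\{\kappa_S,\kappa_X\}$ is finite. We then find a feasible point or an exact strict certificate in $\tilde O(\omega^6\theta n\kappa+\omega\theta^2n)$ time (Theorem 7). For bounded $\omega$ and $\theta$, this is $\tilde O(n\kappa)$.

**Infeasibility without a preconditioner.** Given a lower bound on the smallest singular value of the data, strict infeasibility can be proved with $\min\{1/\epsilon,\sqrt n\,\kappa_X\}$ in place of $1/\epsilon$ (Corollary 8). In this case we do not remove the factor $\sqrt n$.

Relative to [1], the price is randomization, logarithmic factors, and a higher power of $\omega$.

### B. Related work

**Second-order algorithms.** Interior-point methods exploit small treewidth in [3], [4], and reach nearly linear time at high accuracy in [5], [6]. They need more than a sparse aggregate pattern. Typically, the *extended* graph, in which the rows touched by each $A_k$ form a clique, must have small treewidth. By contrast, data with disjoint supports inside a tridiagonal pattern have $\omega\le2$ and $\theta=1$, while their extended graph can be complete. For general sparse data with $m=\Theta(n)$, the recent bound of Song and Zhang [7] is about $n^{2.9}$. All of these methods depend only logarithmically on the conditioning, so they remain preferable when it is very poor.

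**First-order algorithms.** Normalize a solution by $A(y)\preceq-I$. Call the data *locally sparse* if each $A_k$ has $O(1)$ nonzeros and each row contains $O(1)$ data nonzeros in total. Accelerated smoothing [8] takes $\tilde O(\|y\|\max_{\|w\|=1}\|A(w)\|)$ iterations, each of which reads all the data. Our bound is never larger, up to $\omega^4$ and logarithms, and it is smaller by $\sqrt n$ on locally sparse data (Section II).

Several other methods need no bound on $\omega$. The bounds in [10], [11] are polynomial in $\|y\|_1\max_k\|A_k\|$, which is $\Omega(n)$ on locally sparse data. Jambulapati and Tian [9] use $\tilde O(L^{3.5})$ rounds of products with the $A_k$ and $|A_k|$, where $L=\|y\|_\infty\|\sum_k|A_k|\|$. On locally sparse data our time is $\tilde O(\omega^4NL)$. In general $L$ can be much larger than our parameter: diagonal matrices formed from the columns of a Hadamard matrix have $\chi=\kappa_S=1$ and $L\ge\sqrt n$.

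**Coordinate methods.** The closest results concern diagonal data, that is, linear inequalities. Sidford and Tian [12] and Carmon, Jin, Sidford, and Tian [13] obtained the square-root saving in that setting. From them we take sampling by local curvature, sampling from the sum of current and reference iterates, and lazy dense updates. Our inner loop also borrows from dual-free coordinate ascent [14] and loopless variance reduction [15]. Our contribution is to obtain the saving for noncommuting data, including patterns with rows of arbitrarily high degree.

**Potentials and sparse matrices.** Inverse-power potentials come from spectral sparsification [16], [17], and the use of the Lieb–Thirring inequality follows [17]. Our outer loop is an inertial proximal method [18], or equivalently an implicit Hamiltonian integrator [19]. The data structure combines selected inversion [20] with Schur complements on a separator tree, as in [6], [21]. Sparse orthogonal factors from separators go back to [22].

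## II. Problem Description

A *position* is a set $e=\{a,b\}$ of row indices, with $a=b$ allowed. Let $V$ contain the diagonal and every position where some $A_k$ is nonzero, and let $\mathbb S_V^n$ be the symmetric matrices supported on $V$. We assume that no $A_k$ is zero. Write $E_e$ for the symmetric 0–1 matrix supported on $e$. Unmarked norms are Euclidean for vectors and spectral for matrices. Arithmetic, square roots, comparisons, and random real draws have unit cost.

Let $J_j\ni j$ be the row set of column $j$ in the symbolic Cholesky factor of $V$. We call $\omega=\max_j|J_j|$ the *width*, and write $\tilde V$ for the filled pattern. We use the following completion theorem [23], [2, Algorithm 4.2]:

> If $Y\in\mathbb S^n_{\tilde V}$ satisfies $Y[J_j,J_j]\succ0$ for all $j$, then there is a positive definite $Z\in\mathbb S_{\tilde V}^n$ whose inverse agrees with $Y$ on $\tilde V$. It can be computed in $O(\omega^3n)$ time.

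We call $Z$ the *inverse completion* of $Y$. As in [1], it represents a dense certificate by a sparse matrix.

An *item* is a pair $i=(k,e)$ with $e\in V$, such that either $k=0$ or $A_k[e]\ne0$. Let $N$ be the number of items. For minimal $V$, it is within a constant factor of $n+\sum_k\operatorname{nnz}A_k$. Let $r_e$ count the items at $e$. Choose weights

$$d_a\ge\sum_{e\ni a}r_e,\qquad \nu=\sum_ad_a,\qquad \Pi=\operatorname{diag}(d)/\nu.\tag{2}$$

The default is equality, which gives $N\le\nu\le2N$. Define

$$\|S\|_\Pi^2=\operatorname{tr}(\Pi S^2)=\frac1\nu\sum_e\ell_eS[e]^2,\qquad \ell_e=\sum_{a\in e}d_a.\tag{3}$$

Since $\operatorname{tr}\Pi=1$ and $\Pi\succeq I/\nu$, we have $\|S\|_F/\sqrt\nu\le\|S\|_\Pi\le\|S\|$. Our running time is governed by

$$\varrho=\beta\cdot\min\{\|y\|:A(y)\preceq-I\},\qquad \beta=\max_{\|w\|=1}\|A(w)\|_\Pi.$$

For linearly independent data, put $\mathbf A=[\operatorname{vec}A_k]_k$ and $\chi=\operatorname{cond}[\operatorname{vec}\Pi^{1/2}A_k]_k$. Let $\Lambda=n\|\Pi\|$ be the ratio of the largest weight to the average weight. A point with $I\preceq-A(y)\preceq\kappa_SI$ shows that

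$$\varrho\le\chi\kappa_S,\qquad \varrho\le\sqrt\Lambda\,\operatorname{cond}(\mathbf A)\,\kappa_S.\tag{4}$$

The second bound uses $\beta\le\sqrt{\Lambda/n}\,\|\mathbf A\|$.

Replacing $\|\cdot\|_\Pi$ by the spectral norm can only increase $\varrho$, and turns it into the iteration count of accelerated smoothing. For locally sparse data, $\Lambda=O(1)$, $m=O(n)$, and $\|\mathbf A\|=O(\max_k\|A_k\|)$. Hence $\beta=O(\max_k\|A_k\|/\sqrt n)$, which gives the comparisons in Section I-B.

## III. Main Ideas

### A. An inverse-power potential

Fix $p=\max\{24,\lceil\log_2n\rceil\}$. For $M\prec pI$, define

$$f(M)=\operatorname{tr}(I-M/p)^{-p},\qquad X(M)=\nabla f(M)=(I-M/p)^{-p-1},$$

and set $f=+\infty$ elsewhere. This convex function behaves like $\operatorname{tr}e^M$, but it is rational and can be evaluated exactly. Its Bregman divergence is

$$D(M,M')=f(M)-f(M')-X(M')\bullet(M-M').$$

Call $M$ *safe* if $M\preceq(p/2)I$. Every $M$ with $f(M)\le2^p$ is safe, and every safe $M$ has $\operatorname{tr}X(M)\le2f(M)$.

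**Lemma 1.** *Let $M,M'$ be safe, and let $\Delta$ be symmetric with $\|\Delta\|\le1/4$. Then*

$$D(M+\Delta,M)\le2\operatorname{tr}(X(M)\Delta^2),\qquad f(M+\Delta)\le2f(M),\tag{5}$$

$$\|X(M)^{1/2}-X(M')^{1/2}\|_F^2\le3D(M,M').\tag{6}$$

*Proof:* See Appendix A. ∎

By (5), the curvature at position $\{a,b\}$ is $O(X_{aa}+X_{bb})$. When $f=O(1)$, these diagonal entries sum to $O(1)$, so few rows can have large curvature. A method that updates all entries together must take steps suited to the worst row. We instead update one entry at a time, and visit rows in proportion to their curvature.

### B. Maintaining the gradient for sparse matrices

Changing one entry of $M$ changes every entry of $X(M)$. Small width lets us keep $X(M)$ implicit.

**Lemma 2.** *For $M\in\mathbb S^n_V$ with $M\prec pI$, there is a data structure with $\tilde O(\omega^3n)$ setup time and $\tilde O(\omega^2n)$ memory that performs each of the following exactly, in $\tilde O(\omega^3)$ time:*

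1. *change one entry of $M$ in $V$;*
2. *return $\operatorname{tr}X(M)$, or an entry of $X(M)$ in $\tilde V$;*
3. *sample a row $a$ with probability proportional to $X(M)_{aa}$.*

*A violation of $M\prec pI$ is detected during setup or update.*

*Proof:* See Appendix B. ∎

### C. Separating the matrix from the variables

One variable $y_k$ may affect many entries of $A(y)$, so we cannot afford to keep $A(y)$ current. We treat $M$ as a separate iterate, and move single entries of $M$ toward their targets. Each sampled correction vanishes at the solution. The sampling noise therefore shrinks with the error, and the inner loop converges linearly.

## IV. Proposed Algorithm

Throughout this section, the data are scaled so that $\beta\le1$.

---

**Algorithm 1** Inertial proximal method for LMI feasibility

**Input.** Data with $\beta\le1$, weights satisfying (2), and a radius $R\ge4$.

**Output.** A point $y$ with $A(y)\prec0$, or a sparse $Z\succ0$ such that $X=Z^{-1}$ satisfies $\|A^T(X)\|<\operatorname{tr}X/R$.

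**Algorithm.** Set $T=\lceil2pR\rceil$, $\mu=1/(2T)$, $y_0=v_0=0$, and $\alpha_t=t/R-p$. For $t=1,\dots,T$:

1. (Proximal step) Starting from $y_{t-1}$, use Section IV-A to find $y_t$ with $\|\nabla F_t(y_t)\|\le\mu$, where
$$F_t(y)=f(\alpha_tI+A(y))+\tfrac12\|y-y_{t-1}-v_{t-1}\|^2.$$
Check this condition, and repeat the attempt until it holds.
2. (Update) Set $v_t=y_t-y_{t-1}$, $M_t=\alpha_tI+A(y_t)$, and $X_t=X(M_t)$. Accumulate $\sum_{s\le t}X_s$ on $\tilde V$.
3. (Energy test) If $\mathcal E_t=f(M_t)+\frac12\|v_t\|^2>8$, return the inverse completion of the accumulated sum.

If the loop finishes, return $y_T$.

---

### A. Solving the proximal subproblem

Consider $F(y)=f(\alpha I+A(y))+\frac12\|y-z\|^2$. The *state* is a pair $(y,M)$, initially $(y_{\rm in},\alpha I+A(y_{\rm in}))$. We also keep an *anchor* $(\bar y,\bar M)$, initially equal to the state. Write $X=X(M)$ and $\bar X=X(\bar M)$, and put

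$$w=y-\bar y,\qquad H=\alpha I+A(\bar y)-M,\qquad x_a=X_{aa}+\bar X_{aa}+\Pi_{aa}.$$

Give the items the values $\xi_{(0,e)}=H[e]$ and $\xi_{(k,e)}=A_k[e]w_k$ for $k\ge1$. Then $\sum_{i=(k,e)}\xi_iE_e=\alpha I+A(y)-M$.

Let $q$ be the equal mixture of three distributions on items:

- **(a)** Choose $i$ with probability proportional to $\xi_i^2$, or uniformly if $\xi=0$.
- **(b)** Choose a row $a$ with probability proportional to $x_a$. Then choose uniformly among the items whose position contains $a$.
- **(c)** Choose $a$ in the same way. Then choose a uniform position $\{a,b\}\in V$ with $b\ge a$, and a uniform item there.

Rule (a) keeps individual updates small, and rule (b) follows the curvature. Rule (c) has at most $\omega$ positions to choose from. It makes the variance depend on the width rather than on the largest degree.

Let $\eta=c_0/(\omega\nu)$, for a sufficiently small absolute constant $c_0>0$. One step draws $i=(k,e)$ from $q$ and sets

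$$M^+=M+\Delta,\qquad \Delta=\eta\,\frac{\xi_i}{q_i}E_e,\tag{7}$$

$$y^+=y+\eta\big(z-y-A^T(\bar X)-\zeta\big),\qquad \zeta=\frac{A_k[e]\;E_e\bullet(X-\bar X)}{q_i}\,\mathbf 1_k.\tag{8}$$

Here $\mathbf 1_k$ is the $k$th unit vector, and $\zeta=0$ if $k=0$. Independently, with probability $\eta$, the anchor is then replaced by the new state. The attempt is abandoned if $M^+\prec pI$ fails.

**Theorem 3.** *Suppose that $\beta\le1$, $F(y_{\rm in})\le16$, and $0<\mu\le1/2$. After a prescribed number $O(\omega\nu\log(\nu/\mu))$ of steps, we have $\|\nabla F(y)\|\le\mu$ with probability at least $4/5$.*

*Proof:* See Appendix C. ∎

### B. Cost of a step

Lemma 2 maintains $X$. We store $\bar X$ explicitly on $V$, and keep the squares $H[e]^2$ in a binary tree of partial sums. Only one entry of $H$ changes in a step.

With $g=z-A^T(\bar X)-\bar y$, update (8) reads $w^+=(1-\eta)w+\eta g-\eta\zeta$. We store $w=g+\lambda\hat w$ and set

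$$\lambda^+=(1-\eta)\lambda,\qquad \hat w^+=\hat w-\eta\zeta/\lambda^+,$$

which changes one coordinate. A second binary tree holds partial sums of $g_k^2$, $g_k\hat w_k$, and $\hat w_k^2$, each weighted by $\sum_eA_k[e]^2$. It lets us sample $k\ge1$ in rule (a), after which $e$ is drawn from a fixed distribution.

Thus we can sample $i$, evaluate $q_i$, and apply (7)–(8) in $\tilde O(\omega^3)$ time. Replacing the anchor costs $\tilde O(\omega^3N)$ and has probability $\eta\le1/N$. A step therefore takes $\tilde O(\omega^3)$ expected time, with $\tilde O(N+\omega^2n)$ memory overall.

## V. Complexity

### A. Aggregate sparsity alone

**Theorem 4.** *If $\beta\le1$ and $R\ge4$, then Algorithm 1 produces its stated output in $\tilde O(\omega^4\nu R)$ expected time and $\tilde O(N+\omega^2n)$ memory. If some $y$ with $\|y\|\le R$ satisfies $A(y)\preceq-I$, the output is a feasible point.*

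*Proof:* With $M_0=-pI$, we have $\mathcal E_0=n2^{-p}\le1$. Iteration $t$ begins with $\mathcal E_{t-1}\le8$, so (5) gives

$$F_t(y_{t-1})=f(M_{t-1}+I/R)+\tfrac12\|v_{t-1}\|^2\le16.$$

By Theorem 3, Step 1 needs at most $5/4$ attempts in expectation, each costing $\tilde O(\omega^4\nu)$. The tests and the accumulation use one setup and $O(\omega n)$ queries of Lemma 2; note that $f(M)=X(M)\bullet(I-M/p)$. This proves the cost bounds.

If the loop finishes, then $M_T\prec pI$. Hence $A(y_T)\prec(2p-T/R)I\preceq0$.

Suppose instead that the energy test stops iteration $t$. For $s\le t$, the vector

$$g_s=\nabla F_s(y_s)=A^T(X_s)+v_s-v_{s-1}$$

has norm at most $\mu$. Convexity gives

$$f(M_s)-f(M_{s-1})\le X_s\bullet\big(I/R+A(v_s)\big)=\operatorname{tr}X_s/R+(g_s-v_s+v_{s-1})^Tv_s.$$

Therefore $\mathcal E_s\le\mathcal E_{s-1}+\operatorname{tr}X_s/R+\mu\|v_s\|$. Put $X=\sum_{s\le t}X_s\succ0$ and $b=\sqrt{2\mathcal E_t}>4$. Every $\|v_s\|$ is at most $b$. Summing over $s$ yields

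$$\frac{\operatorname{tr}X}R\ge\frac{b^2}2-1-\frac b2>b+\frac12\ge\Big\|\sum_{s\le t}g_s-v_t\Big\|=\|A^T(X)\|.$$

Completion preserves $\operatorname{tr}X$ and $A^T(X)$, so the output is as stated.

Finally, if $A(y)\preceq-I$ and $\|y\|\le R$, then every $X\succ0$ has $\operatorname{tr}X\le-y^TA^T(X)\le R\|A^T(X)\|$. The second output is then impossible. ∎

**Theorem 5.** *Suppose that $A(y)\prec0$ is feasible. Without knowing $\beta$ or $\varrho$, we can find a feasible point in $\tilde O(\omega^4\nu\varrho)$ expected time and $\tilde O(N+\omega^2n)$ memory. For linearly independent data and default weights, the time is*

$$\tilde O(\omega^4N\chi\kappa_S).$$

*Proof:* Run independent trials with $R=4,8,16,\dots$. In each trial, the randomly started power method takes $\tilde O(N)$ time to produce an estimate that lies in $[\beta/2,\beta]$ with probability at least $0.9$ [24]. Divide the data by twice this estimate. Run Algorithm 1 for at most ten times the expected time bound of Theorem 4.

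Any point returned is feasible, even if the estimate was wrong, because $M_T\prec pI$ has been checked. Once $R\ge2\varrho$, a trial returns a point with probability at least $0.8$. The budgets double, up to logarithmic factors, so their expected sum is $\tilde O(\omega^4\nu\varrho)$. The last claim follows from (4). ∎

### B. A sparse preconditioner

The *overlap graph* of a matrix joins two columns whenever they are both nonzero in some row. For $\mathbf A$, this is the structural pattern of the preconditioner $\mathbf A^T\mathbf A$.

**Lemma 6.** *Let $B\in\mathbb R^{s\times m}$ have full column rank, and suppose that its overlap graph is given an ordering of width $\theta$. In $\tilde O(\theta^2s)$ time and $\tilde O(\theta s)$ memory, we can compute orthonormal bases of $\operatorname{range}B$ and $\ker B^T$ such that each coordinate is nonzero in at most $r=\tilde O(\theta)$ basis vectors.*

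*Proof:* See Appendix D. ∎

Some of these basis vectors may be dense. This does no harm, since Theorem 5 places no limit on the support of an individual data matrix.

**Theorem 7.** *Let the data be linearly independent. Suppose that $V$ is given an ordering of width $\omega$, and the overlap graph of $\mathbf A$ an ordering of width $\theta$. If $\kappa=\min\{\kappa_S,\kappa_X\}$ is finite, then in*

$$\tilde O(\omega^6\theta n\kappa+\omega\theta^2n)\ \text{expected time and}\ \tilde O(\omega^2(\omega+\theta)n)\ \text{memory}$$

*we can find either $y$ with $A(y)\prec0$, or $Z\in\mathbb S_{\tilde V}^n$ with $Z\succ0$ and $A^T(Z^{-1})=0$.*

*Proof:* We construct one LMI for each alternative and interleave two runs of Theorem 5. Both constructions apply Lemma 6 to a matrix with at most $\omega n$ rows and the same overlap graph as $\mathbf A$. This costs $\tilde O(\omega\theta^2n)$.

*Feasible point.* Let $\deg a$ count the positions of $V$ that contain $a$, and take $\Pi_{aa}$ proportional to $\deg a$. Put $\pi_e=\sum_{a\in e}\Pi_{aa}$ and $B_{e,k}=\sqrt{\pi_e}A_k[e]$. Undoing the row scaling in the basis of $\operatorname{range}B$ gives a basis $Q_1,\dots,Q_m$ of the range of $A$. It is orthonormal for $\|\cdot\|_\Pi$, and at most $r$ of its members are nonzero at any position.

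The weights $d_a=(r+1)\deg a$ satisfy (2) for the new data and give the same $\Pi$. Hence $\nu=\tilde O(\omega\theta n)$ and $\chi=1$. If $\kappa_S$ is finite, Theorem 5 finds a negative definite $S$ in the range of $A$ in $\tilde O(\omega^5\theta n\kappa_S)$ time. We recover $y$ from $\mathbf A^T\mathbf Ay=A^T(S)$ by sparse Cholesky factorization, in $O(\omega\theta^2n)$ time.

*Certificate.* For $Y\in\mathbb S^n_{\tilde V}$, let

$$\mathcal C(Y)=\operatorname{diag}\big(Y[J_1,J_1],\dots,Y[J_n,J_n]\big).$$

This matrix has order $n'\le\omega n$ and width $\omega$. Write $\|\mathcal C(Y)\|_F^2/n'=\sum_{e\in\tilde V}c_eY[e]^2$, where every $c_e>0$, and set $B_{e,k}=(A_k\bullet E_e)/\sqrt{c_e}$. Then $A^T(Y)=0$ exactly when $(\sqrt{c_e}Y[e])_e\in\ker B^T$.

Lemma 6 thus supplies a basis $Y_1,Y_2,\dots$ of the solutions of $A^T(Y)=0$. The matrices $\mathcal C(Y_l)$ are orthonormal for $\Pi=I/n'$, and at most $r$ of them are nonzero at any position. Use their negatives as data, with $d_a=(r+1)\omega$. Then $\nu=\tilde O(\omega^2\theta n)$ and $\chi=1$.

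If $X$ is a certificate with $I\preceq X\preceq\kappa_XI$, its restriction $Y$ to $\tilde V$ has $A^T(Y)=0$ and $I\preceq\mathcal C(Y)\preceq\kappa_XI$. Theorem 5 therefore finds some $Y$ with $A^T(Y)=0$ and $\mathcal C(Y)\succ0$ in $\tilde O(\omega^6\theta n\kappa_X)$ time. Return its inverse completion. ∎

### C. Infeasibility without a preconditioner

**Corollary 8.** *Suppose that $\kappa_X<\infty$ and $\|\mathbf A\|\le1$, and that we are given $\sigma>0$ with $\mathbf A^T\mathbf A\succeq\sigma^2I$. Define $\epsilon$ by (1). In expected time*

$$\tilde O\big(\omega^4(N+\omega^2n)\,\sigma^{-1}\min\{1/\epsilon,\ \sqrt n\,\kappa_X\}\big),$$

*we can find $t>0$ and a sparse $Z\succ0$ such that the Euclidean projection of $tI+Z^{-1}$ onto $\ker A^T$ is a strict Farkas certificate.*

*Proof:* Put $\gamma=1+\|A^T(I)\|$. Take unknowns $s,t\in\mathbb R$ and $W\in\mathbb S^n_{\tilde V}$, the latter in entrywise coordinates orthonormal for the Frobenius norm. With $Y=(s/\gamma)I+W$, apply Theorem 5 to

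$$\mathcal C(Y)-tI\succ0,\qquad \begin{bmatrix}tI_m&A^T(Y)/\sigma\\ A^T(Y)^T/\sigma&t\end{bmatrix}\succ0.$$

This LMI has width at most $\max\{\omega,2\}$, size $O(N+\omega^2n)$, and $\beta\le\sqrt3/\sigma$. Given a solution, let $Z$ be the inverse completion of $Y-tI$. Then $tI+Z^{-1}\succ tI$ lies at distance at most $\|A^T(Y)\|/\sigma<t$ from $\ker A^T$, so its projection is positive definite.

To bound $\varrho$, take any certificate $X$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Set $s=\gamma$ and $t=\lambda_1/2$, and let $W$ be the restriction of $X-I$. Both blocks are then at least $(\lambda_1/2)I$. Since $\gamma$ and $t$ are at most $1+\|X-I\|_F$,

$$\varrho=O\big((1+\|X-I\|_F)/(\sigma\lambda_1)\big).$$

Choosing $I\preceq X\preceq\kappa_XI$ gives $\varrho=O(\sqrt n\,\kappa_X/\sigma)$.

Alternatively, choose the maximizer in (1). The numbers $\phi_j=\lambda_j-1-\log\lambda_j\ge0$ sum to $\phi=\log(1/\epsilon)$. We have $\lambda_1\le1$, $1/\lambda_1\le e^{1+\phi_1}$, and $(\lambda_j-1)^2=O(\phi_j+\phi_j^2)$. Hence $1+\|X-I\|_F=O(e^{\phi-\phi_1})$, and $\varrho=O(1/(\sigma\epsilon))$. ∎

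## VI. Conclusions

When the aggregate pattern has bounded width, a well-conditioned feasible LMI can be solved in nearly linear total time. When the pattern of the Gram matrix also has bounded width, both strict alternatives are solved in $\tilde O(n\kappa)$ time, regardless of the conditioning of the data. The saving comes from updating single entries at rates matched to their curvature. These are exact-arithmetic bounds with unoptimized constants, and we have not studied rounding errors or run numerical experiments. We leave open whether the factor $\sqrt n$ in Corollary 8 can be removed.

## References

[1] R. Y. Zhang and J. Lavaei, "Efficient algorithm for large-and-sparse LMI feasibility problems," *IEEE CDC*, 2018.

[2] M. S. Andersen, J. Dahl, and L. Vandenberghe, "Logarithmic barriers for sparse matrix cones," *Optim. Methods Softw.*, vol. 28, 2013.

[3] R. Y. Zhang and J. Lavaei, "Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion," arXiv:1710.03475.

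[4] R. Y. Zhang, "Complexity of chordal conversion for sparse semidefinite programs with small treewidth," arXiv:2306.15288.

[5] Y. Gu and Z. Song, "A faster small treewidth SDP solver," arXiv:2211.06033.

[6] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth," arXiv:2011.05365.

[7] Z. Song and R. Zhang, "Semidefinite programming faster than $n^{3.5}$," arXiv:2612.33657.

[8] Y. Nesterov, "Smoothing technique and its applications in semidefinite optimization," *Math. Program.*, vol. 110, 2007.

[9] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," arXiv:2303.15627.

[10] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian, "A rank-1 sketch for matrix multiplicative weights," arXiv:1903.02675.

[11] F. G. S. L. Brandão, A. M. Dalzell, A. Gilyén, and F. Vasconcelos, "Solving sparse SDPs in sublinear time," arXiv:2609.40302.

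[12] A. Sidford and K. Tian, "Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow," *FOCS*, 2018.

[13] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Coordinate methods for matrix games," arXiv:2009.08447.

[14] S. Shalev-Shwartz, "SDCA without duality, regularization, and individual convexity," *ICML*, 2016.

[15] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," *ALT*, 2020.

[16] Z. Allen-Zhu, Z. Liao, and L. Orecchia, "Spectral sparsification and regret minimization beyond matrix multiplicative updates," *STOC*, 2015.

[17] Y. T. Lee and H. Sun, "Constructing linear-sized spectral sparsification in almost-linear time," *FOCS*, 2015.

[18] F. Alvarez, "On the minimizing property of a second order dissipative system in Hilbert spaces," *SIAM J. Control Optim.*, vol. 38, 2000.

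[19] X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, and A. Wibisono, "Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time," arXiv:2606.17260.

[20] A. M. Erisman and W. F. Tinney, "On computing certain elements of the inverse of a sparse matrix," *Commun. ACM*, vol. 18, 1975.

[21] G. Goranci, M. Henzinger, and P. Peng, "Dynamic effective resistances and approximate Schur complement on separable graphs," arXiv:1802.09111.

[22] J. R. Gilbert, E. G. Ng, and B. W. Peyton, "Separators and structure prediction in sparse orthogonal factorization," *Linear Algebra Appl.*, vol. 262, 1997.

[23] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.

[24] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.

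[25] R. Bhatia, *Matrix Analysis*. Springer, 1997.

## Appendix

### A. Proof of Lemma 1

Let $\psi(s)=(1-s/p)^{-p}$, $B=I-M/p\succeq I/2$, $X=X(M)$, and $Y=B^{-1/2}\Delta B^{-1/2}$. Then $\|Y\|\le1/2$. For $|s|\le1/2$ and $p\ge24$,

$$\psi''(s)\le(1+1/p)\,e^{(p+2)/(2p-1)}<2,$$

so $\psi(s)\le1+s+s^2$.

The Lieb–Thirring inequality [25] states that $\operatorname{tr}(P^{1/2}QP^{1/2})^p\le\operatorname{tr}(P^pQ^p)$ for $P,Q\succeq0$ and $p\ge1$. With $P=B^{-1}$ and $Q=(I-Y/p)^{-1}$, it gives

$$f(M+\Delta)\le\operatorname{tr}\big(B^{-p}(I+Y+Y^2)\big)=f(M)+X\bullet\Delta+\operatorname{tr}(X\Delta B^{-1}\Delta).$$

The first bound in (5) follows from $B^{-1}\preceq2I$. It implies $f(M+\Delta)\le f(M)+\frac38\operatorname{tr}X\le2f(M)$.

For (6), let $h=\sqrt{\psi'}$. On $s\le p/2$ we have $0\le\psi''\le3\psi'$, so $0\le2h'\le3h$. We claim that for $s,t\le p/2$,

$$(h(s)-h(t))^2\le3\big[\psi(s)-\psi(t)-\psi'(t)(s-t)\big].$$

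Both sides vanish at $s=t$. Their derivatives in $s$ equal $h(s)-h(t)$ multiplied by $2h'(s)$ and by $3(h(s)+h(t))$, respectively. Integrating from $t$ proves the claim.

Now let $(s_j,u_j)$ and $(t_l,u'_l)$ be orthonormal eigenpairs of $M$ and $M'$. Apply the claim to $(s_j,t_l)$, multiply by $(u_j^Tu'_l)^2$, and sum over $j,l$. The result is (6). ∎

### B. Proof of Lemma 2

We first record a standard form of nested dissection.

**Lemma 9.** *Given an $n$-vertex graph and an ordering of width $\omega$, we can construct in $\tilde O(\omega n)$ time a binary tree with $O(n)$ nodes and depth $O(\log n)$, with the following properties. Its nodes carry sets $C_u$, possibly empty, that partition the vertices and have size at most $\omega$. The endpoints of every edge lie on a common root-to-leaf path.*

*Proof:* A vertex set $U$ with $|U|\le\omega$ becomes a leaf. Otherwise, compute the symbolic factorization of the graph induced on $U$, whose width is at most $\omega$. In its elimination forest, find a lowest vertex whose subtree has more than $|U|/2$ vertices. Remove the row set of that vertex's Cholesky column, or remove nothing if there is no such vertex.

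Every edge leaving that subtree ends in the removed set, and distinct child subtrees are nonadjacent. Hence every remaining component has at most $|U|/2$ vertices. Group the components into two parts of size at most $2|U|/3$. Assign the removed set to the current node and recurse on the nonempty parts. A node with an empty set has two children, so there are $O(n)$ nodes. ∎

*Proof of Lemma 2:* Apply Lemma 9 to $\tilde V$. For a node $u$, let $U=U_u$ be the union of the sets in its subtree, and $P=P_u$ the union over its proper ancestors. Write $C=C_u$. Then $|C\cup P|=\tilde O(\omega)$, and every edge leaving $U$ ends in $P$.

We compute with power series in a variable $s$, modulo $s^{p+2}$. Each scalar operation costs $O(p^2)$. Put

$$B=(1-s)I-M/p,\qquad G=B^{-1}=\sum_{j\ge0}s^j(I-M/p)^{-j-1}.$$

Thus $X(M)$ is the coefficient of $s^p$ in $G$. A dot denotes differentiation in $s$; a derivative is known through degree $p$. At each node we store

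$$\Gamma_u=B[P,U]\,B[U,U]^{-1}B[U,P],\qquad \tau_u=\operatorname{tr}B[U,U]^{-1}.$$

With sums over the children $u'$ of $u$, we also store

$$\Phi=B[C\cup P,C\cup P]-\sum_{u'}\Gamma_{u'},\qquad K=\Phi[C,C],\qquad L=K^{-1}\Phi[C,P].$$

Block elimination gives

$$\Gamma_u=\sum_{u'}\Gamma_{u'}[P,P]+\Phi[P,C]L,\qquad \tau_u=\sum_{u'}\tau_{u'}-\operatorname{tr}(K^{-1}\dot K).$$

The second identity is the logarithmic derivative of $\det B[U,U]=\det K\prod_{u'}\det B[U_{u'},U_{u'}]$.

Each node costs $\tilde O(\omega^3)$ time and $\tilde O(\omega^2)$ memory. The block $\Phi[P,P]$ is never used, and all other stored quantities depend only on $B[U,U\cup P]$. An entry update therefore requires recomputation along one path. The condition $M\prec pI$ holds exactly when every pivot $K$ is positive definite at $s=0$, which we check as we go.

Queries descend from the root, where $P$ is empty. Given $G[P,P]$, the block inverse formula yields

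$$G[C,P]=-L\,G[P,P],\qquad G[C,C]=K^{-1}+L\,G[P,P]L^T.$$

Every position of $\tilde V$ is reached along one path.

For sampling, put $Q=B[U,U]^{-1}B[U,P]$. Then $G[U,U]=B[U,U]^{-1}+Q\,G[P,P]Q^T$. Since $B[U,P]$ does not depend on $s$, we have $\dot\Gamma_u=Q^TQ$. Hence

$$\operatorname{tr}G[U,U]=\tau_u+\operatorname{tr}(\dot\Gamma_uG[P,P]).$$

At each visited node, we therefore know $X_{aa}$ for $a\in C$, and the sum of $X_{aa}$ over each child's subtree. Choosing among these options in proportion to their values samples the required row along one path. The same formula at the root gives $\operatorname{tr}X$. ∎

### C. Proof of Theorem 3

The function $F$ is strongly convex and tends to infinity at the boundary of its domain. Let $y^\star$ be its minimizer, and put $M^\star=\alpha I+A(y^\star)$ and $X^\star=X(M^\star)$. Then

$$y^\star=z-A^T(X^\star),\qquad f(M^\star)\le16,\qquad \operatorname{tr}X^\star\le32.$$

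Write $u=y-y^\star$ and $S=M-M^\star$. Define

$$\Psi=D(M,M^\star)+\tfrac12\|u\|^2+\tfrac12\|S\|_\Pi^2.$$

Let $\bar\Psi$ be its value at the anchor, and put $\Sigma=\Psi+\bar\Psi$ and $\mathcal W=\Psi+\bar\Psi/2$.

Initially, $D(M,M^\star)+\frac12\|u\|^2=F(y_{\rm in})-F(y^\star)\le16$ and $\|S\|_\Pi\le\|u\|$. Thus $\mathcal W\le48$.

We analyze one step under the conditions

$$\mathcal W\le480,\qquad M,\bar M\text{ safe},\qquad \operatorname{tr}X,\ \operatorname{tr}\bar X\le2^{12},\tag{9}$$

which hold initially. All implied constants below are absolute and independent of $c_0$.

By (9), $\sum_ax_a\le2^{13}+1$. Set $c=1/(3(2^{13}+1))$. An item $i$ at position $e=\{a,b\}$, with $a\le b$, then has

$$q_i\ge c\max\Big\{\frac{\xi_i^2}{\|\xi\|^2},\ \frac{x_a}{d_a},\ \frac{x_b}{d_b},\ \frac{x_a}{\omega r_e},\ \frac1\nu\Big\}.\tag{10}$$

The last entry follows from $x_a\ge d_a/\nu$. The first is omitted if $\xi=0$.

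**Size of the matrix update.** Since $H=A(\bar y-y^\star)-S$, both $\|H\|_\Pi^2$ and $\|w\|^2$ are at most $4\Sigma$. By (3) and $\|A_k\|_\Pi\le1$,

$$\|\xi\|^2\le\sum_{i=(k,e)}\ell_e\xi_i^2=\nu\Big(\|H\|_\Pi^2+\sum_kw_k^2\|A_k\|_\Pi^2\Big)\le8\nu\Sigma.$$

The geometric mean of the first and last bounds in (10) gives, for every outcome,

$$\|\Delta\|\le\eta\sqrt\nu\,\|\xi\|/c\le\eta\nu\sqrt{8\Sigma}/c\le1/4,\tag{11}$$

because $\Sigma\le960$ and $c_0$ is small.

The matrix $E_e^2$ is the diagonal indicator of $e$, and (10) gives $\sum_{a\in e}x_a/q_i\le\ell_e/c$. Consequently,

$$\mathbb E\operatorname{tr}\big((X+\Pi)\Delta^2\big)\le\frac{\eta^2}c\sum_i\ell_e\xi_i^2=O(\eta^2\nu\Sigma).\tag{12}$$

**Variance of the vector update.** From (3) and $\beta\le1$, we have $\ell_eA(v)[e]^2\le\nu\|v\|^2$ for every $v$. Hence $\sum_kA_k[e]^2\le\nu/\ell_e$. Let $q_e$ be the least probability of an item at $e$. Then

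$$\mathbb E\|\zeta\|^2\le\nu\sum_{e\in V}\frac{(E_e\bullet(X-\bar X))^2}{\ell_eq_e}.$$

Let $U_a$ and $\bar U_a$ be the rows of $X^{1/2}$ and $\bar X^{1/2}$, and put $\delta_a=\|U_a-\bar U_a\|$. We have $\|U_a\|^2,\|\bar U_a\|^2\le x_a$, and

$$X_{ab}-\bar X_{ab}=(U_a-\bar U_a)\cdot U_b+\bar U_a\cdot(U_b-\bar U_b).$$

It follows that $(E_e\bullet(X-\bar X))^2\le8(\delta_a^2x_b+\delta_b^2x_a)$. For $e=\{a,b\}$ with $a\le b$, (10) and $\ell_e\ge d_b$ give

$$\frac{\delta_a^2x_b}{\ell_eq_e}\le\frac{\delta_a^2}c,\qquad \frac{\delta_b^2x_a}{\ell_eq_e}\le\frac{\omega r_e}{c\,d_b}\,\delta_b^2.$$

Each $a$ is the smaller index of at most $\omega$ positions, and $\sum_{e\ni b}r_e\le d_b$. So each of these two expressions sums over $e$ to at most $(\omega/c)\sum_a\delta_a^2$. Applying (6) to $(M,M^\star)$ and $(\bar M,M^\star)$ gives $\sum_a\delta_a^2\le6\Sigma$. Therefore $\mathbb E\|\zeta\|^2=O(\omega\nu\Sigma)$.

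Next, $\|A(v)\|_F\le\sqrt\nu\|v\|$ implies $\|A^T(Y)\|\le\sqrt\nu\|Y\|_F$. By (6) and (9),

$$\|\bar X-X^\star\|_F\le\big(\|\bar X^{1/2}\|+\|(X^\star)^{1/2}\|\big)\,\|\bar X^{1/2}-(X^\star)^{1/2}\|_F=O(\sqrt\Sigma).$$

Since $y^+-y=-\eta\big(u+A^T(\bar X-X^\star)+\zeta\big)$, we conclude that

$$\mathbb E\|y^+-y\|^2=O(\eta^2\omega\nu\Sigma).\tag{13}$$

**Expected decrease.** The mean updates are

$$\mathbb E\Delta=\eta(A(u)-S),\qquad \mathbb E(y^+-y)=-\eta\big(u+A^T(X-X^\star)\big).$$

We also have the exact expansion

$$\begin{aligned}\Psi^+-\Psi={}&(X-X^\star)\bullet\Delta+u^T(y^+-y)+\operatorname{tr}(\Pi S\Delta)\\&+D(M^+,M)+\tfrac12\|y^+-y\|^2+\tfrac12\|\Delta\|_\Pi^2.\end{aligned}$$

In the expectation of the first line, the two terms containing $(X-X^\star)\bullet A(u)$ cancel. What remains is

$$-\eta\big[(X-X^\star)\bullet S+\|u\|^2+\|S\|_\Pi^2-\operatorname{tr}(\Pi SA(u))\big]\le-\eta\Psi.$$

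Here we used $(X-X^\star)\bullet S=D(M,M^\star)+D(M^\star,M)$ and $\operatorname{tr}(\Pi SA(u))\le\|S\|_\Pi\|u\|$.

By (5) and (11)–(13), the second line has expectation $O(\eta^2\omega\nu\Sigma)$. This is at most $\eta\Sigma/8$ for small $c_0$. Thus

$$\mathbb E\Psi^+\le(1-7\eta/8)\Psi+\eta\bar\Psi/8.$$

Including the random replacement of the anchor, we obtain

$$\mathbb E\mathcal W^+=(1+\eta/2)\,\mathbb E\Psi^++(1-\eta)\bar\Psi/2\le(1-3\eta/8)\,\mathcal W.\tag{14}$$

**Persistence of (9).** Under (9), $(1-\lambda_{\max}(M)/p)^{-p-1}\le2^{12}$, so $\lambda_{\max}(M)<0.3p$. By (11), $M^+$ is safe. If also $\mathcal W^+\le480$, then (6) gives

$$\operatorname{tr}X(M^+)\le2\operatorname{tr}X^\star+6\Psi^+\le2944<2^{12}.$$

The anchor is always a current or former state. Hence (9) holds until the first time that $\mathcal W>480$.

By (14), the process $\mathcal W$ stopped at that time is a nonnegative supermartingale. The maximal inequality bounds the probability of ever stopping by $48/480=1/10$. Moreover,

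$$\mathbb E[\mathcal W_j;\ \text{not stopped by step }j]\le48(1-3\eta/8)^j.$$

Choose $j=O(\eta^{-1}\log(\nu/\mu))$ so that $480(1-3\eta/8)^j\le\frac12(\mu/(257\nu))^2$. Markov's inequality then shows that, with probability at least $4/5$, the attempt is not abandoned and ends with

$$\|y-y^\star\|\le\mu/(257\nu).$$

**From distance to gradient.** On the ball $\|y-y^\star\|\le1/(4\sqrt\nu)$, we have $\|A(y-y^\star)\|\le1/4$. By (5), the matrix $M=\alpha I+A(y)$ has $f(M)\le32$ there, so it is safe and $\operatorname{tr}X(M)\le64$. Letting $\Delta\to0$ in (5) gives

$$\nabla^2f(M)[\Delta,\Delta]\le4\operatorname{tr}(X(M)\Delta^2)\le256\|\Delta\|^2.$$

Hence $\nabla^2F\preceq257\nu I$ on this ball. Since $\nabla F(y^\star)=0$, the final point satisfies $\|\nabla F(y)\|\le\mu$. ∎

### D. Proof of Lemma 6

Apply Lemma 9 to the overlap graph, so that the sets $C_u$ contain columns of $B$. Define $P_u$ as in Appendix B, and let $h=\max_u|C_u\cup P_u|=\tilde O(\theta)$.

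The support of each row of $B$ is a clique, so it lies along one path. Assign the row to the deepest node that it meets, and assign zero rows to the root. Below each node, attach a balanced binary tree whose leaves are its assigned rows, with $C_u=\emptyset$ at every new node. The resulting tree has depth $O(\log s)$ and at most three children per node.

We process this tree upward, associating a subspace $\mathcal U_u\subseteq\mathbb R^s$ with each node. At a row leaf, it is the corresponding coordinate axis. Elsewhere, it is the orthogonal sum of the subspaces passed up by the children. We maintain two invariants: $\mathcal U_u$ is supported on the rows below $u$, and it is orthogonal to every column outside $C_u\cup P_u$.

Split $\mathcal U_u$ into three mutually orthogonal parts:

- $\mathcal R_u$, the projection onto $\mathcal U_u$ of the span of the columns in $C_u$;
- $\mathcal K_u=\mathcal U_u\cap\ker B^T$;
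- $\mathcal P_u$, the orthogonal complement of these two in $\mathcal U_u$.

Output orthonormal bases of $\mathcal R_u$ and $\mathcal K_u$, and pass $\mathcal P_u$ to the parent. The subspace $\mathcal P_u$ is orthogonal to all columns outside $P_u$, so the invariants persist. Since $B^T$ is injective on $\mathcal P_u$, we have $\dim\mathcal P_u\le|P_u|$. In particular, $\dim\mathcal U_u\le3h$, and nothing is passed up from the root.

The output is therefore an orthonormal basis of $\mathbb R^s$. We have $\sum_u\dim\mathcal R_u\le\sum_u|C_u|=m$, so the $\mathcal K_u$ have total dimension at least $s-m=\dim\ker B^T$. They must span $\ker B^T$, and the $\mathcal R_u$ must span $\operatorname{range}B$.

A coordinate occurs only in vectors output along its own path, so $r=O(h\log s)$. At a node with $s_u$ rows below it, Gram–Schmidt orthogonalization performs the splitting in $O(h^2s_u)$ time and $O(hs_u)$ memory. Summing over the levels gives the stated bounds. ∎
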